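\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large Neural Network Fractal Functions on the Real Line:\\
A Short Proof of Smoothness Preservation and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhat, Khan and Mursaleen showed that, for small enough scaling factors, the
$\alpha$-fractal function built from a four-layered neural network operator
inherits the $C^r$ smoothness of its target, and that its derivatives are
again fractal interpolation functions (FIFs). This paper gives a short,
self-contained proof. Summation by parts extends the operator to the real
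line, where the FIF is a series of smooth functions that can be
differentiated term by term. No fixed point theorem is used, and no
derivatives have to be matched at the interior nodes. The same series gives
their uniform convergence theorems with the same error bounds, as well as
convergence of the derivatives.
\end{abstract}

\section{Introduction}\label{sec1}

Classical approximation theory builds its approximants from polynomials and
splines. Barnsley \cite{Barnsley} introduced fractal interpolation functions
(FIFs), which are generated by iterated function systems (IFSs) and can be
rough or smooth according to the size of their scaling factors. Navascu\'es
\cite{Navascues} used them to attach an $\alpha$-fractal function $f^\alpha$ to
a continuous function $f$ and an auxiliary base function. Barnsley and
Harrington \cite{BH} gave conditions for a FIF to be differentiable, and
Navascu\'es and Sebasti\'an \cite{NS} applied them to $\alpha$-fractal
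functions.

Neural networks provide convenient base functions. Bhat, Khan and Mursaleen
\cite{BKM} used the interpolation operators of Qian and Yu \cite{QY} for this
purpose. Their smoothness theorem \cite[Theorem 6.2]{BKM} is the main result
reproved here. It concerns a uniform partition into $N$ intervals, scaling
factors $|\alpha_i|<N^{-r}$, and a four-layered operator with a $C^r$ activation
function. It says that $f\in C^r[a,b]$ implies $f^\alpha\in C^r[a,b]$, and it
identifies the IFS that generates each derivative. We also reprove their
uniform convergence results \cite[Theorems 3.1, 3.2 and 5.1]{BKM}. Their
separate results on H\"older spaces are not considered.

The proof of smoothness in \cite{BKM} verifies the join-up conditions of the
Barnsley--Harrington theorem and then invokes that theorem. The shortest
earlier route known to us is the method of Viswanathan and Navascu\'es
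\cite[Theorem 3.3]{VN}, which allows arbitrary partitions and variable scaling
factors. They define an operator piece by piece, compare one-sided derivatives
at the interior nodes, and apply Banach's theorem in a complete space of $C^r$
functions with prescribed end derivatives. Both routes need a second input,
namely that the neural network operator reproduces the derivatives of $f$ at
$a$ and $b$. This is the Hermite interpolation property from \cite{QY}.

We work on the whole line instead. After one summation by parts, the neural
network operator visibly equals a Taylor polynomial of $f$ on each side of
$[a,b]$. If $f$ is continued by the same polynomials, the error is a $C^r$
function that vanishes outside $(a,b)$. Rescaled copies of this error can be
\emph{added}, so there are no pieces to join, and $f^\alpha-f$ is the sum of
all of them. This replaces the join-up conditions, the fixed point argument
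and the Hermite interpolation theorem. The proof of the main result,
Theorem~\ref{main}, consists of Proposition~\ref{series} and the identity
(\ref{abel}), and relies only on calculus.

The individual devices are known. Series obtained by iterating a functional
equation are classical, the Takagi function being the standard example
\cite{Lagarias}. Our partial sums are the usual Read--Bajraktarevi\'c iterates,
and their geometric decay is the estimate behind the contraction in \cite{VN}.
Solving such equations with compactly supported functions on $\R$ is standard
for inhomogeneous refinement equations; see Strang and Zhou \cite{SZ}. Sums of
sigmoids weighted by successive differences appear, for instance, in Costarelli
and Spigler \cite{CS}. The contribution here is to combine these devices so
that the matching of derivatives becomes unnecessary.

We use the following class of sigmoidal functions from \cite{QY}.

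\begin{definition}
For $m>0$, the class $\mathcal A(m)$ consists of the nondecreasing functions
$\rho:\R\to\R$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$. The
activation function associated with $\rho$ is
\[
\xi(x)=\rho(x+m)-\rho(x-m).
\]
\end{definition}

The telescoping sum $\rho(x)=\sum_{j\ge0}\xi(x-(2j+1)m)$ is locally finite.
Hence $\xi\in C^r(\R)$ if and only if $\rho\in C^r(\R)$.

\section{Fractal interpolation}\label{sec2}

Throughout, $r\ge0$ is an integer, $\|\cdot\|_\infty$ is the supremum norm on
$[a,b]$, and $\omega(g,\delta)$ is the modulus of continuity of $g$ on $[a,b]$.
For a partition $a=x_0<x_1<\dots<x_N=b$ with $N\ge2$, put
\[
a_i=\frac{x_i-x_{i-1}}{b-a},\qquad L_i(x)=x_{i-1}+a_i(x-a),\qquad i=1,\dots,N.
\]
Each $L_i$ is a bijection of $\R$ that carries $[a,b]$ onto $[x_{i-1},x_i]$.
Let the scaling vector $\alpha\in\R^N$ satisfy $|\alpha_i|<a_i^r$ for all $i$.
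Since $a_i<1$, we have
\[
q_k:=\max_i\frac{|\alpha_i|}{a_i^k}<1,\qquad k=0,\dots,r.
\]

Given a height function $h$ and a base function $B$ of class $C^r$, set
$\wp_i=h\circ L_i-\alpha_iB$ and
\begin{equation}\label{J}
\mathcal J_{ik}(x,y)=\frac{\alpha_iy+\wp_i^{(k)}(x)}{a_i^k}
=h^{(k)}(L_i(x))+\frac{\alpha_i}{a_i^k}\bigl(y-B^{(k)}(x)\bigr).
\end{equation}
For $0\le k\le r$, let $\Lambda_k$ be the IFS on $[a,b]\times\R$ with the maps
$\lambda_{ik}(x,y)=(L_i(x),\mathcal J_{ik}(x,y))$. A function $\phi\in C[a,b]$
is \emph{the FIF determined by $\Lambda_k$} if
\begin{equation}\label{fe}
\phi(L_i(x))=\mathcal J_{ik}(x,\phi(x)),\qquad x\in[a,b],\quad i=1,\dots,N.
\end{equation}

For completeness we recall why the graph $G$ of such a function is the
attractor of $\Lambda_k$. The idea of measuring vertical distance to $G$ is
taken from Barnsley and Massopust \cite[Theorem 4]{BM}. Let
$W(K)=\bigcup_i\lambda_{ik}(K)$ for nonempty compact $K\subset[a,b]\times\R$.
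By (\ref{fe}), $W(G)=G$, and each $\lambda_{ik}$ multiplies $|y-\phi(x)|$ by at
most $q_k$. So $W^j(K)$ lies within vertical distance $O(q_k^j)$ of $G$. It also
has a point over each interval $L_{i_1}\circ\dots\circ L_{i_j}([a,b])$. These
intervals cover $[a,b]$, and their maximal length tends to $0$. As $\phi$ is
uniformly continuous, $W^j(K)\to G$ in the Hausdorff metric. In particular,
$\phi$ is unique. One may restrict the IFS to a compact rectangle, as in
\cite{BKM}, because $[a,b]\times[-M,M]$ is mapped into itself for large $M$.

To construct the FIF, define for $g:\R\to\R$
\[
Ug=\sum_{i=1}^N\alpha_i\,g\circ L_i^{-1}.
\]

\begin{proposition}\label{series}
Let $|\alpha_i|<a_i^r$ for all $i$, and let $h,B\in C^r(\R)$ agree outside
$(a,b)$. Then
\begin{equation}\label{F}
F=h+\sum_{j=1}^\infty U^j(h-B)
\end{equation}
belongs to $C^r(\R)$. For $0\le k\le r$, the restriction of $F^{(k)}$ to
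$[a,b]$ is the FIF determined by $\Lambda_k$. It agrees with $h^{(k)}$ at
$x_0,\dots,x_N$, and
\begin{equation}\label{err}
\|F^{(k)}-h^{(k)}\|_\infty\le\frac{q_k}{1-q_k}\,\|h^{(k)}-B^{(k)}\|_\infty.
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ be the set of functions in $C^r(\R)$ that vanish outside $(a,b)$. For
$g\in V$, the $i$th summand of $Ug$ is of class $C^r$ and vanishes outside
$(x_{i-1},x_i)$. Thus $Ug\in V$ and $(Ug)\circ L_i=\alpha_ig$ on $[a,b]$.
Differentiating $k$ times gives
\begin{equation}\label{key}
(Ug)^{(k)}(L_i(x))=\frac{\alpha_i}{a_i^k}\,g^{(k)}(x),\qquad x\in[a,b].
\end{equation}
Hence the $k$th derivative of $U^j(h-B)$ is bounded on $\R$ by
$q_k^j\|h^{(k)}-B^{(k)}\|_\infty$. By the Weierstrass $M$-test, the series
(\ref{F}) converges and may be differentiated $r$ times term by term. This
gives $F\in C^r(\R)$ and (\ref{err}).

Finally, $F-B=\sum_{j\ge0}U^j(h-B)$ lies in $V$, and $U(F-B)=F-h$. For $g=F-B$,
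Equation (\ref{key}) is therefore exactly (\ref{fe}) with $\phi=F^{(k)}$. Its
right side vanishes at $x=a$ and $x=b$, which gives
$F^{(k)}(x_i)=h^{(k)}(x_i)$ for all $i$.
\end{proof}

\section{Neural network $\alpha$-fractal functions}\label{sec3}

We now put the neural network operators in the form that
Proposition~\ref{series} requires. Let $f\in C^r[a,b]$ and
$\rho\in\mathcal A(m)$. For $n\ge1$ put $\delta=(b-a)/n$ and $t_l=a+l\delta$.
With $\Psi_j(s)=s^j\xi(s)$, the four-layered operator of \cite{QY} is
\begin{align*}
S_{n,r,\rho}f(x)
&=\sum_{j=0}^r\sum_{l=0}^n\frac{\delta^jf^{(j)}(t_l)}{(2m)^j\,j!}\,
\Psi_j\Bigl(\frac{2m}{\delta}(x-t_l)\Bigr)\\
&=\sum_{l=0}^nP_l(x)\,\xi\Bigl(\frac{2m}{\delta}(x-t_l)\Bigr),\qquad x\in[a,b],
\end{align*}
where $P_l$ is the Taylor polynomial of order $r$ of $f$ at $t_l$. For $r=0$,
$P_l$ is the constant $f(t_l)$, and we obtain the shallow operator
$S_{n,\rho}$.

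The function $\theta_l(x)=\rho\bigl(\frac{2m}{\delta}(x-t_l)+m\bigr)$ equals $0$
for $x\le t_{l-1}$ and $1$ for $x\ge t_l$. The coefficient of $P_l$ above is
$\theta_l-\theta_{l+1}$. Since $\theta_0=1$ and $\theta_{n+1}=0$ on $[a,b]$,
summation by parts gives
\begin{equation}\label{abel}
S_{n,r,\rho}f=P_0+\sum_{l=1}^n(P_l-P_{l-1})\,\theta_l .
\end{equation}
We use the right side to define $S_{n,r,\rho}f$ on all of $\R$. It is of class
$C^r$ whenever $\rho$ is, and it telescopes to
\begin{equation}\label{pieces}
S_{n,r,\rho}f=
\begin{cases}
P_0 & \text{on }(-\infty,a],\\
(1-\theta_l)P_{l-1}+\theta_lP_l & \text{on }[t_{l-1},t_l],\quad 1\le l\le n,\\
P_n & \text{on }[b,\infty).
\end{cases}
\end{equation}
We also continue $f$ by $P_0$ to the left of $a$ and by $P_n$ to the right of
$b$. By the definition of a Taylor polynomial, the continued function belongs
to $C^r(\R)$, and
\begin{equation}\label{agree}
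f=S_{n,r,\rho}f\quad\text{outside }(a,b).
\end{equation}

In the rest of this section and in the next, $r=0$ and
$|\alpha|_\infty=\max_i|\alpha_i|<1$. We take $\rho$ continuous, so that the
base function is continuous. (Without this assumption the same series gives a
bounded solution of (\ref{fe}), with the same error bounds.) By (\ref{agree}),
Proposition~\ref{series} applies to $h=f$ and $B=S_{n,\rho}f$. The resulting
FIF is the neural network $\alpha$-fractal function $f_n^\alpha$ of \cite{BKM}.

\begin{theorem}[{\cite[Theorems 3.1--3.3]{BKM}}]\label{conv}
For every $f\in C[a,b]$,
\[
\|f_n^\alpha-f\|_\infty\le
\frac{|\alpha|_\infty}{1-|\alpha|_\infty}\,\omega\Bigl(f,\frac{b-a}{n}\Bigr).
\]
Thus $f_n^\alpha\to f$ uniformly as $n\to\infty$ with $\alpha$ fixed, and also
as $|\alpha|_\infty\to0$. The map $f\mapsto f_n^\alpha$ is linear and bounded on
$C[a,b]$, and it is the identity when $\alpha=0$.
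\end{theorem}

\begin{proof}
By (\ref{pieces}), $S_{n,\rho}f(x)$ is a convex combination of values of $f$ at
two points within $\delta$ of $x$. Hence
\begin{equation}\label{mod}
\|f-S_{n,\rho}f\|_\infty\le\omega\Bigl(f,\frac{b-a}{n}\Bigr),
\end{equation}
and (\ref{err}) gives the estimate. Boundedness follows from
$\omega(f,\delta)\le2\|f\|_\infty$. Linearity and the case $\alpha=0$ are read
off from (\ref{F}).
\end{proof}

\section{Fractal interpolation functions from discrete values}\label{sec4}

We next treat the construction of \cite{BKM} that uses only finitely many
values of $f$. Let the partition be uniform, and take $h=S_{N,\rho}f$ and
$B=S_{n,\rho}f$. By (\ref{pieces}), these functions agree outside $(a,b)$, and
$h(x_i)=f(x_i)$. Proposition~\ref{series} therefore gives a FIF
$f_{n,N}^\alpha$ that interpolates $f$ at $x_0,\dots,x_N$.

\begin{theorem}[{\cite[Theorem 5.1]{BKM}}]\label{disc}
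For every $f\in C[a,b]$,
\[
\|f_{n,N}^\alpha-f\|_\infty\le
\frac{|\alpha|_\infty}{1-|\alpha|_\infty}\,\omega\Bigl(f,\frac{b-a}{n}\Bigr)
+\frac{1}{1-|\alpha|_\infty}\,\omega\Bigl(f,\frac{b-a}{N}\Bigr).
\]
Thus $f_{n,N}^\alpha\to f$ uniformly as $n,N\to\infty$, provided that
$|\alpha|_\infty\le\kappa$ for a fixed $\kappa<1$.
\end{theorem}

\begin{proof}
By (\ref{err}),
\[
\|f_{n,N}^\alpha-f\|_\infty\le\|h-f\|_\infty+
\frac{|\alpha|_\infty}{1-|\alpha|_\infty}
\bigl(\|h-f\|_\infty+\|f-B\|_\infty\bigr).
\]
Now apply (\ref{mod}) to $h$ and to $B$.
\end{proof}

The bound $|\alpha_i|\le\kappa<1$ is a standing assumption in
\cite[Section 2]{BKM}. The next example shows that $\kappa$ has to be understood
as independent of $N$.

\begin{example}
Let $f(x)=x^2$ on $[0,1]$, and let $\rho$ be affine on $[-m,m]$. Then
$S_{n,\rho}f$ is the piecewise linear interpolant of $f$, with integral
$\frac13+\frac1{6n^2}$. Take $n=2N$ and $\alpha_i=c=N^2/(N^2+1)$ for all $i$. On
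functions vanishing outside $(0,1)$, the operator $U$ multiplies integrals by
$c$. So (\ref{F}) gives
\[
\int_0^1(f_{n,N}^\alpha-f)=\frac1{6N^2}+
\frac{c}{1-c}\Bigl(\frac1{6N^2}-\frac1{24N^2}\Bigr)>\frac18
\]
for every $N$.
\end{example}

\section{Smooth fractal interpolation}\label{sec5}

We return to general $r$ and prove the main theorem. The partition is arbitrary,
and $n$ need not equal $N$.

\begin{theorem}\label{main}
Let $f\in C^r[a,b]$ and $n\ge1$, and let $\rho\in\mathcal A(m)$ have activation
function $\xi\in C^r(\R)$. Suppose that $|\alpha_i|<a_i^r$ for all $i$, and put
\[
\wp_i=f\circ L_i-\alpha_iS_{n,r,\rho}f.
\]
Then the IFS with maps $(L_i(x),\,\alpha_iy+\wp_i(x))$ determines a FIF
$f^\alpha\in C^r[a,b]$, namely
\[
f^\alpha=f+\sum_{j=1}^\infty U^j(f-S_{n,r,\rho}f).
\]
For $k=0,\dots,r$, the derivative $(f^\alpha)^{(k)}$ interpolates $f^{(k)}$ at
$x_0,\dots,x_N$ and is the FIF determined by the IFS with maps
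\[
\Bigl(L_i(x),\ \frac{\alpha_iy+\wp_i^{(k)}(x)}{a_i^k}\Bigr),\qquad i=1,\dots,N.
\]
\end{theorem}

\begin{proof}
Since $\rho\in C^r(\R)$, formula (\ref{abel}) shows that $B=S_{n,r,\rho}f$
belongs to $C^r(\R)$. So does the continued function $h=f$, and the two agree
outside $(a,b)$ by (\ref{agree}). Apply Proposition~\ref{series}.
\end{proof}

For a uniform partition the condition on $\alpha$ reads $|\alpha_i|<N^{-r}$, and
we recover \cite[Theorem 6.2]{BKM}. Two points of notation in that theorem
deserve comment. The coefficient of $y$ in its IFS is printed once as $a_i$,
where the proof uses $\alpha_i$. Also, the activation function is said to lie
in $C^r[a,b]$. This has to mean smoothness on its domain $\R$, as the next
example shows.

\begin{example}
Let $[a,b]=[2,3]$ and $m=\frac12$, and let $\rho$ be affine on $[-m,m]$. Then
$\xi=0$ on $[a,b]$. For $f(x)=x^2$, $r=1$ and $n\ge2$, Equation (\ref{pieces})
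gives $f(x)-B(x)=(x-t_{l-1})(t_l-x)$ on $[t_{l-1},t_l]$. So $B$ has a corner at
$t_1$. If $\alpha_1\ne0$, then (\ref{fe}) gives
$B=f^\alpha-\alpha_1^{-1}(f^\alpha-f)\circ L_1$ on $[a,b]$, and therefore
$f^\alpha\notin C^1[a,b]$.
\end{example}

The same formulas give convergence of the smooth FIFs together with their
derivatives, which is not stated in \cite{BKM}.

\begin{theorem}
Under the assumptions of Theorem~\ref{main}, for $0\le k\le r$ and
$\delta=(b-a)/n$,
\[
\|(f^\alpha)^{(k)}-f^{(k)}\|_\infty\le
\frac{q_k}{1-q_k}\,M_k\,\delta^{r-k}\,\omega(f^{(r)},\delta),
\]
where $M_k=1+2\sum_{j=1}^k\binom kj(2m)^j\sup_\R|\rho^{(j)}|$. In particular,
$f^\alpha\to f$ in $C^r[a,b]$ as $n\to\infty$ with the partition and $\alpha$
fixed.
\end{theorem}

\begin{proof}
On $[t_{l-1},t_l]$, Equation (\ref{pieces}) gives
\[
f-S_{n,r,\rho}f=(1-\theta_l)(f-P_{l-1})+\theta_l(f-P_l).
\]
By Taylor's theorem, for $0\le j\le r$ the $j$th derivatives of $f-P_{l-1}$ and
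$f-P_l$ are bounded there by $\delta^{r-j}\omega(f^{(r)},\delta)$. Moreover,
$0\le\theta_l\le1$ and $|\theta_l^{(j)}|\le(2m/\delta)^j\sup_\R|\rho^{(j)}|$.
Leibniz's rule now bounds the $k$th derivative of $f-S_{n,r,\rho}f$ by
$M_k\delta^{r-k}\omega(f^{(r)},\delta)$, and (\ref{err}) completes the proof.
\end{proof}

\section{Conclusion}\label{sec6}

The continuous, discrete and smooth constructions of \cite{BKM} are three cases
of the series (\ref{F}). In each case, summation by parts shows that the height
and base functions agree outside $(a,b)$. Existence, smoothness, interpolation,
the IFS of each derivative and the error bounds then follow from the scaling
identity (\ref{key}) and a geometric series.

\end{document}
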